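\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dis}{\mathrm{Disagree}}
\newcommand{\port}{\mathrm{port}}

\title{A Tight Lower Bound for Replacing a Large\\ Consensus Clustering Instance by a Small One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus clustering asks for one partition of a set $V$ that disagrees as little as possible with $k$ given partitions. When $k$ is large, Cordner and Kollios run the Pivot algorithm on a random sample of $R$ inputs, and estimate that this multiplies the cost by $1+O(1/\sqrt R)$. One might hope to do better by reading all the inputs and then designing $R$ weighted partitions to stand in for them.

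We show that with nonnegative weights this cannot improve the worst-case rate. For every $R$ we construct a batch of $O(R)$ partitions of $O(R^2)$ elements, and a random second batch, on whose union Pivot is exactly optimal. Suppose the first batch is replaced by any $R$ partitions of the same total weight, not necessarily inputs, chosen without seeing the second batch. Then with probability at least $0.99$, Pivot and every exact solver lose a factor of $1+\Omega(1/\sqrt R)$. The same construction shows that $\eps$-coresets made of arbitrary partitions with nonnegative weights have worst-case size $\Theta(1/\eps^2)$, whereas $O(1/\eps)$ partitions suffice if weights may be negative. The proof builds a locally testable code out of transitivity. We also observe that, under the Strong Exponential Time Hypothesis, no deterministic algorithm computes a Pivot clustering in time $|V|^{2-\delta}k^{O(1)}$ for any $\delta>0$.
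\end{abstract}

\section{Introduction}

This paper asks how few clusterings can take the place of many in consensus clustering. The problem is to find a clustering of a set $V$ with the fewest pairwise disagreements with $k$ input clusterings. For example, suppose a laboratory has clustered the same genes in a million experiments. It wants to send a colleague a short list of weighted clusterings, which she will pool with her own results and pass to a consensus clustering solver. The laboratory may compute for as long as it likes, and it may put any clusterings at all on the list. How long must the list be?

Cordner and Kollios \cite{CK} proposed two ways to scale the Pivot algorithm \cite{ACN} to large consensus instances. The first computes similarities from cluster labels only when they are needed, and is stated to take $O(|V|k)$ time. In Section \ref{sec:runtime} we note that this bound holds per pivot rather than per run. A short reduction from a theorem of Karthik and Manurangsi \cite{KM} shows that no deterministic implementation attains it, unless the Strong Exponential Time Hypothesis (SETH) fails. Time linear in $|V|$ is possible, but under SETH it comes with a factor exponential in $k$. This gives a further reason to make the number of inputs small.

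Their second method does so by keeping $R$ random inputs. They estimate the resulting increase in cost by a factor $g(R)$, which is $1+\Theta(1/\sqrt R)$. Designed clusterings can be much more accurate than sampled ones. If every input is a subset of one fixed matching, then $R$ designed clusterings reproduce every similarity to within $1/R$, because each pair can be rounded separately.

Our main result, in Section \ref{sec:sampling}, is that such a gain is impossible in general. We construct a batch of $O(R)$ clusterings, with clusters of constant size, and a random second batch. Pivot is optimal on their union. Replace the first batch by any $R$ nonnegatively weighted clusterings of the same total weight, chosen without seeing the second. Then with probability at least $0.99$, Pivot and all exact solvers lose a factor of $1+\Omega(1/\sqrt R)$ (Theorem \ref{thm:pivot}). For exact solvers, uniform sampling matches this rate on every instance. We also determine the worst-case size of a nonnegatively weighted $\eps$-coreset, which is $\Theta(1/\eps^2)$ even if its clusterings need not be inputs (Theorem \ref{thm:coreset}). These results concern the loss caused by the replacement, not the base approximation ratios $2$ and $11/7$ of \cite{ACN}. We have not optimized the constants.

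Finally, Section \ref{sec:signed} shows that the assumption on the weights is needed. With negative weights, every instance has an $\eps$-coreset of size at most $6/\eps+5$.

\subsection{Related Work}

\subsubsection{Consensus Clustering and Sampling}

Ailon et al.\ \cite{ACN} proved that Pivot is a 2-approximation for consensus clustering, and that the better of Pivot and a random input is an $11/7$-approximation. Azgor et al.\ \cite{Azgor} recently obtained ratio $1.21+\eps$ in time $O_\eps(|V|)$ by a different algorithm. They also proved that sampling $25/\tau^2$ inputs adds at most $\tau$ to any expected approximation ratio between 1 and 2. Carmel and Krauthgamer \cite{CarK} studied uniform sampling for the 1-median in general $\ell_1$ metrics. These are all upper bounds. We know of no earlier nontrivial lower bound for consensus clustering that allows the replacement to consist of arbitrary clusterings.

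\subsubsection{Coresets and Sparse Convex Combinations}

The disagreement distance is a squared Euclidean distance, so coresets of size $O(1/\eps^2)$ follow from known results for the 1-mean problem \cite{FOR,MJF}. The closest lower bounds are of two kinds. Mirrokni et al.\ \cite{MPVW} showed that the $1/\eps^2$ rate in the approximate Carath\'eodory theorem is tight, using polytopes built for that purpose. Cohen-Addad et al.\ \cite{CLSS} proved coreset lower bounds for specially built finite metrics, and for Euclidean clustering with at least two centers and arbitrary coreset points.

Neither applies here. We have one center, and we cannot choose which points the coreset may use, since every partition is available. If all points of the surrounding Euclidean space were available, two points with the right mean and variance would form an exact coreset.

\subsubsection{Local Testing}

Our construction uses the linearity test of Blum, Luby and Rubinfeld \cite{BLR,BCHKS}, the expander-based degree reduction of Papadimitriou and Yannakakis \cite{PY}, and a simple form of expander pruning (see \cite{SW}). These tools are standard. What is new is their use to force the clusterings of any accurate replacement to be close to codewords, so that designing clusterings is little better than selecting codewords.

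\section{Weighted Consensus Clustering}\label{sec:prelim}

Let $n=|V|\ge2$. We identify a clustering $X$ with the 0/1 vector indexed by pairs of nodes in which $X(e)=1$ if $X$ joins the pair $e$. Then $\Dis(X,Y)=\|X-Y\|^2$, where the norm is Euclidean. A matching is viewed as a clustering whose other nodes are singletons. We write $\mathbf 0$ for the clustering into singletons and $\mathbf 1$ for the one with a single cluster. Every $X$ satisfies
\begin{equation}\label{eq:trivial}
\Dis(X,\mathbf 0)+\Dis(X,\mathbf 1)=\tbinom n2 .
\end{equation}

An \emph{ensemble} $\cQ$ of size $R$ is a list of clusterings $Q_1,\dots,Q_R$ of $V$ with weights $\lambda_j\ge0$ that sum to 1. An ordinary instance is an ensemble with equal weights, and repetitions are allowed. The similarity vector of $\cQ$ is $s_\cQ=\sum_j\lambda_jQ_j$, and its objective is
\begin{equation}\label{eq:cost}
\Cost_\cQ(X)=\sum_j\lambda_j\Dis(X,Q_j)=\sum_e s_\cQ(e)+\sum_e X(e)\bigl(1-2s_\cQ(e)\bigr).
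\end{equation}
The minimum cost is denoted by $\OPT$. The triangle inequality for $\Dis$, and the fact that the mean minimizes average squared distance, give
\begin{equation}\label{eq:facts}
\Dis(X,Y)\le\Cost_\cQ(X)+\Cost_\cQ(Y),\qquad \sum_j\lambda_j\|Q_j-s_\cQ\|^2\le\Cost_\cQ(X).
\end{equation}

\subsection{The Pivot Algorithm}\label{sec:pivot}

Pivot repeatedly selects a random unclustered node $u$, and forms a cluster from $u$ and all unclustered $v$ with $s(u,v)\ge1/2$. A \emph{Pivot clustering} is any possible output.

Suppose the pairs with $s(e)\ge1/2$ form a matching. Then Pivot always returns this matching, which pays $\min\{s(e),1-s(e)\}$ on each pair and is therefore optimal. Any other clustering pays an extra $|2s(e)-1|$ for each pair on which it differs. In particular, every optimal clustering joins all pairs with $s(e)>1/2$ and separates all pairs with $s(e)<1/2$.

\subsection{Replacing the Inputs}

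If the inputs $\cP$ are the whole instance, then one optimal clustering is a perfect replacement for them. We consider two requirements that exclude this shortcut.

The first is that the replacement still work when further inputs $\cB$ are added. We write $\cP+\cB$ for the instance that contains both lists. Given an ensemble $\cQ$, we write $\cQ+\cB$ for the result of putting $\cQ$ in the place of $\cP$ with the same total weight. Thus, if $\cP$ makes up a fraction $\theta$ of the inputs, then $s_{\cQ+\cB}=\theta s_\cQ+(1-\theta)s_\cB$.

The second is that it preserve all costs. Clusterings $Q_1,\dots,Q_R$ with weights $\lambda_j\ge0$, of any sum, form an \emph{$\eps$-coreset} for $\cP$ if
\[
\Bigl|\sum_j\lambda_j\Dis(X,Q_j)-\Cost_\cP(X)\Bigr|\le\eps\,\Cost_\cP(X)\qquad\text{for every clustering }X.
\]
A \emph{signed} $\eps$-coreset may have arbitrary real weights. None of these definitions requires the $Q_j$ to be inputs.

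\section{Runtime Limits}\label{sec:runtime}

Here each node comes with its $k$ cluster labels, which are integers between 1 and $n$. The implementation in \cite{CK} compares each pivot with every unclustered node. It therefore computes all $\binom n2$ similarities when Pivot returns $\mathbf 0$. To rule out other implementations we use the following result.

\begin{theorem}[Karthik and Manurangsi \cite{KM}]\label{thm:KM}
Assume SETH, and let $\delta>0$. There is a constant $c$ such that a closest pair in Hamming distance among $n$ strings of length $d$ cannot be found in time $O(n^{2-\delta})$ for $d=(\log n)^c$, or in time $O(n^{3/2-\delta})$ for $d=c\log n$.
\end{theorem}

\begin{theorem}\label{thm:time}
Given the order in which pivots are tried, Pivot can be run on $k$ input clusterings in time $O(k2^kn)$. Assuming SETH, for every $\delta>0$ no deterministic algorithm finds a Pivot clustering in time $n^{2-\delta}k^{O(1)}$, or in time $2^{o(k)}n^{3/2-\delta}$.
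\end{theorem}

\begin{proof}
For each set of $\lceil k/2\rceil$ inputs, radix sort the nodes into buckets by their labels in those inputs. This takes $O(k2^kn)$ time in all. Two nodes share a bucket exactly when their similarity is at least $1/2$, so a pivot finds its cluster by scanning its buckets. A scanned bucket contains no later pivot, so no bucket is scanned twice.

For the lower bounds, view the $d$ coordinates of $n$ strings as clusterings. Given $r\in\{0,\dots,d\}$, add $2r$ copies of $\mathbf 1$ and $d$ copies of $\mathbf 0$, so that $k=2d+2r\le4d$. Two strings at distance $h$ are joined in $d-h+2r$ inputs, which is at least $k/2$ exactly when $h\le r$. Hence a Pivot clustering differs from $\mathbf 0$ exactly when the minimum distance is at most $r$. Take the least $r$ for which this happens. Every node of a nonsingleton cluster then belongs to a closest pair, and one scan finds its partner. Either running time would thus contradict Theorem \ref{thm:KM}, applied with $\delta/2$.
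\end{proof}

\section{Sampling and Designed Replacements}\label{sec:sampling}

We first record the upper bounds. We then construct an instance on which every small ensemble gets many similarities wrong, and derive both lower bounds from it.

\subsection{What Sampling Achieves}

The next lemma is essentially known. Part (a) is a version of \cite[Lemma 2.5]{Azgor}, and part (b) is the 1-mean coreset bound \cite{FOR,MJF}. We prove it for completeness.

\begin{lemma}\label{lem:upper}
\emph{(a)} Fix $\cP$ and $\cB$. Let $\cQ$ consist of $R\ge4$ independent uniform samples from $\cP$ with equal weights, and let $X$ be optimal for $\cQ+\cB$. Then the expected cost of $X$ on $\cP+\cB$ is at most $(1+6/\sqrt R)\OPT$.

\emph{(b)} Every instance has an $\eps$-coreset of size at most $\lceil52/\eps^2\rceil$.
\end{lemma}

\begin{proof}
(a) Let $X^*$ be optimal for $\cP+\cB$, let $\Cost$ refer to that instance, and put $u=\theta(s_\cQ-s_\cP)$. By \eqref{eq:facts}, $\EE\|u\|^2\le\theta^2\Cost_\cP(X^*)/R\le\OPT/R$. Let $\delta=1/\sqrt R$. The optimality of $X$ and \eqref{eq:cost} give
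\[
\Cost(X)-\OPT\le2\langle X-X^*,u\rangle\le\delta\bigl(\Cost(X)+\OPT\bigr)+\|u\|^2/\delta .
\]
Hence $\EE\,\Cost(X)\le\frac{1+2\delta}{1-\delta}\OPT\le(1+6\delta)\OPT$.

(b) Let the inputs be $C_1,\dots,C_k$, with optimal clustering $X^*$. If $\OPT=0$, one clustering suffices. Otherwise put $z_X=(X-X^*)/\sqrt{\OPT}$ and $z_i=z_{C_i}$. Then $\Dis(X,C_i)=\langle v_X,\psi_i\rangle$, where
\[
\psi_i=(1,z_i,\|z_i\|^2),\qquad v_X=\OPT\cdot(\|z_X\|^2,-2z_X,1).
\]
By \eqref{eq:facts}, $\|v_X\|\le\sqrt{13}\,\Cost(X)$. The numbers $\rho_i=1+\|z_i\|^2$ have average 2 and satisfy $\|\psi_i\|\le\rho_i$. Draw $R$ indices independently, taking $i$ with probability $\rho_i/(2k)$ and giving it weight $2/(R\rho_i)$. The weighted sum of the chosen $\psi_i$ has mean $\frac1k\sum_i\psi_i$ and expected squared error at most $4/R$. For some outcome, every cost therefore has relative error at most $\sqrt{52/R}$.
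\end{proof}

\subsection{A Hard Distribution}

Let $G=\F_2^\ell$, where $m=2^\ell$ is larger than a suitable absolute constant, and put $k=512m$. Our inputs will encode linear functions $p\mapsto a\cdot p$, where $a\in G$. We first decide how often each $a$ occurs. For $y\in\RR^G$ write $\hat y(p)=\sum_ay_a(-1)^{a\cdot p}$.

\begin{lemma}\label{lem:nu}
There is a probability vector $\nu\in\RR^G$, with entries that are multiples of $1/k$, with the following property. If $y\in\RR^G$ has at most $m/8$ nonzero entries, then $|\hat\nu(p)-\hat y(p)|>1/(512\sqrt m)$ for more than $m/4$ vectors $p$.
\end{lemma}

\begin{proof}
The map $Uy=\hat y/\sqrt m$ is orthogonal and is its own inverse. For each pair of sets $S,T\subseteq G$ of size $m/4$, fix a subspace $L_{S,T}$ of dimension $m/2$ that contains $\RR^S+U\RR^T$. There are at most $4^m$ such pairs.

We count the points of $\{0,\dots,511\}^G$ within distance $\sqrt m$ of one such subspace $L$. The unit cubes centered at these points have disjoint interiors. They lie within distance $\frac32\sqrt m$ of $L$, and inside a ball of radius $256\sqrt m$. So they lie in the product of a ball of radius $256\sqrt m$ in $L$ and a ball of radius $\frac32\sqrt m$ in $L^\perp$. A ball of radius $r$ in dimension $m/2$ has volume at most $(4\pi er^2/m)^{m/4}$, so there are at most $(1536\pi e)^{m/2}$ such points. Since $16\cdot1536\pi e<512^2$, some $\sigma\in\{0,\dots,511\}^G$ is at distance more than $\sqrt m$ from every $L_{S,T}$.

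Set $\nu_a=\sigma_a/k$ for $a\ne0$, and give the remaining mass to $a=0$. Then $k(\nu-y)=\sigma-z$, where $z$ has at most $m/8+1\le m/4$ nonzero entries. Suppose at most $m/4$ entries of $U(\sigma-z)$ exceed 1 in absolute value. Then $U(\sigma-z)=u+u'$, where $u$ has at most $m/4$ nonzero entries and $\|u'\|\le\sqrt m$. This puts $\sigma=z+Uu+Uu'$ within distance $\sqrt m$ of some $L_{S,T}$, a contradiction. The lemma follows because $\hat\nu-\hat y=(\sqrt m/k)\,U(\sigma-z)$.
\end{proof}

\subsection{The Input Clusterings}

Call the $m-1$ nonzero vectors of $G$ \emph{points}. A \emph{line} is a set $\{p,q,p+q\}$, where $p$ and $q$ are distinct points. Two distinct points lie on exactly one line. Each point lies on $D=(m-2)/2$ lines, and there are $N=(m-1)D/3$ lines. A \emph{pattern} of a line $x$ is one of the four maps $\pi:x\to\F_2$ whose values sum to zero.

We use bounded-degree expanders (see \cite{HLW}). There are absolute constants $d_0$ and $\alpha\in(0,1]$ such that, for every large $D$, some graph on $D$ vertices has maximum degree at most $d_0$ and satisfies
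\begin{equation}\label{eq:expand}
|\partial S|\ge\alpha|S|\qquad\text{whenever }|S|\le3D/4 .
\end{equation}
Here $\partial S$ is the set of vertices outside $S$ that have a neighbor in $S$. For each point $p$, place such a graph $\Gamma_p$ on the lines through $p$. Their union $\Gamma$ has maximum degree at most $3d_0$. Each edge $\eta$ of $\Gamma$ belongs to exactly one $\Gamma_p$, and we call that point $p_\eta$. Orient the edges arbitrarily.

The ground set $V$ consists of
\begin{enumerate}
\item a \emph{hub} $h_x$ for each line $x$;
\item a \emph{pattern node} $(x,\pi)$ for each line $x$ and each of its patterns $\pi$;
\item two \emph{ports} $\eta^0,\eta^1$ for each edge $\eta$ of $\Gamma$.
\end{enumerate}
For $i\in\F_2$, let $\port(x,\eta,i)$ be $\eta^i$ if $x$ is the tail of $\eta$, and $\eta^{1-i}$ if $x$ is its head. The two ends of an edge thus name different ports exactly when they use the same bit. Define the \emph{block}
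\[
B(x,\pi)=\{h_x,(x,\pi)\}\cup\{\port(x,\eta,\pi(p_\eta)):\eta\text{ is an edge at }x\}.
\]

For $a\in G$, the function $p\mapsto a\cdot p$ restricts to a pattern on every line, and the corresponding blocks are disjoint. Let $C_a$ be the clustering made of these blocks, with the unused pattern nodes as singletons. \emph{The instance $\cP$ consists of $k\nu_a$ copies of $C_a$ for each $a\in G$.}

The \emph{window} $V_x$ of a line $x$ consists of $h_x$, the pattern nodes of $x$, both ports of every edge at $x$, and the hubs of the neighbors of $x$. Put $b=5+9d_0$. Each window has at most $b$ nodes, and each node lies in at least one and at most $b$ windows. In particular $5N\le n\le bN$, so $n=\Theta(m^2)$. Every input cluster has at most $b$ nodes. Let $H$ be the graph on $V$ whose edges are the pairs that lie in a common window. All degrees in $H$ are between 1 and $b^2$.

Now let $Q$ be any clustering of $V$. Call a line $x$ \emph{good} in $Q$, with pattern $\pi$, if the cluster of $h_x$ meets $V_x$ exactly in $B(x,\pi)$. Otherwise call it \emph{bad}.

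\begin{lemma}\label{lem:local}
\emph{(a)} If both ends of an edge $\eta$ are good in a clustering $Q$, then their patterns agree at $p_\eta$.

\emph{(b)} If an ensemble $\cQ$ satisfies $|s_\cQ(e)-s_\cP(e)|\le\tau$ for all pairs $e\subseteq V_x$, then the clusterings of $\cQ$ in which $x$ is bad have total weight at most $b^3\tau$.
\end{lemma}

\begin{proof}
(a) Each of the two hubs lies in the other's window but not in its block. So they are in different clusters, and these clusters hold different ports of $\eta$.

(b) The \emph{groups} of $x$ are its set of four pattern nodes and the pair of ports of each edge at $x$. Let $r_x\ge1$ be the number of groups. Call the following pairs in $V_x$ \emph{forbidden}:
\begin{enumerate}
\item[(i)] two nodes of the same group;
\item[(ii)] a pattern node $(x,\pi)$ and a port in $V_x\setminus B(x,\pi)$;
\item[(iii)] $h_x$ and the hub of a neighbor of $x$.
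\end{enumerate}
Let $A(Q)$ count the nodes in the groups of $x$ that $Q$ joins to $h_x$, and let $J(Q)$ count the forbidden pairs that $Q$ joins. Define
\[
\phi(Q)=r_x-A(Q)+b\,J(Q).
\]
Each $C_a$ has $A=r_x$ and $J=0$, so $\phi(C_a)=0$.

If $J(Q)\ge1$, then $\phi(Q)\ge1$ because $A(Q)\le b$. If $J(Q)=0$, then the cluster of $h_x$ has at most one node from each group, so $\phi(Q)\ge0$. In the case of equality it has exactly one node from each group, and then $x$ is good by (ii) and (iii). Thus $\phi$ is nonnegative on all clusterings, and is at least 1 when $x$ is bad.

The function $\phi$ is affine in the coordinates $e\subseteq V_x$. The absolute values of their coefficients sum to at most $b+b\binom b2\le b^3$. Since the weights $\lambda_j$ are nonnegative, the weight in question is at most
\[
\sum_j\lambda_j\phi(Q_j)=\phi(s_\cQ)=\phi(s_\cQ)-\phi(s_\cP)\le b^3\tau.\qedhere
\]
\end{proof}

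\subsection{Decoding an Arbitrary Clustering}

We next show that a clustering with few bad lines nearly encodes a linear function. An ensemble may be very inaccurate on a small constant fraction of the lines, which we call $Z$. The errors we want to detect are only of order $1/\sqrt m$, so the lines of $Z$ must contribute nothing to the decoding error. We arrange this by pruning the expanders.

\begin{lemma}\label{lem:prune}
Let a graph on $D$ vertices satisfy \eqref{eq:expand}, and let $Z$ be any set of its vertices. There is a set $K$ of vertices, disjoint from $Z$, such that $D-|K|\le8|Z|/\alpha$ and
\[
|\partial S\cap K|\ge\alpha|S|/2\qquad\text{for all }S\subseteq K\text{ with }|S|\le D/2 .
\]
\end{lemma}

\begin{proof}
If $|Z|>\alpha D/8$, take $K=\emptyset$. Otherwise let $S_0$ be a largest set, possibly empty, that is disjoint from $Z$ and satisfies $|S_0|\le3D/4$ and $|\partial S_0\setminus Z|\le\alpha|S_0|/2$. By \eqref{eq:expand}, $|S_0|\le2|Z|/\alpha\le D/4$. Let $K$ be the complement of $Z\cup S_0$, so that $D-|K|\le3|Z|/\alpha$. For $S\subseteq K$ we have
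\[
\partial(S_0\cup S)\setminus Z\subseteq(\partial S_0\setminus Z)\cup(\partial S\cap K).
\]
If some $S$ violated the conclusion, then $S_0\cup S$ would contradict the choice of $S_0$.
\end{proof}

We also need the soundness of the linearity test.

\begin{theorem}[\cite{BLR}, with the constant of \cite{BCHKS}]\label{thm:BLR}
Let $f:G\to\F_2$, and suppose $f(p)+f(q)\ne f(p+q)$ for at most $\delta m^2$ ordered pairs $(p,q)\in G^2$. Then there is $a\in G$ such that $f(p)\ne a\cdot p$ for at most $\delta m$ vectors $p$.
\end{theorem}

An \emph{incidence} is a pair $(p,x)$ of a point and a line through it. We say that a clustering $Q$ \emph{agrees with $a$} at $(p,x)$ if $x$ is good in $Q$ and its pattern has value $a\cdot p$ at $p$.

\begin{lemma}\label{lem:decode}
Let $Z$ be a set of at most $\alpha N/2400$ lines. There are a set $K$ of lines disjoint from $Z$, and a set $W$ containing all but at most $m/25$ points, with the following properties.
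\begin{enumerate}
\item[(a)] Every point of $W$ lies on at least $3D/4$ lines of $K$.
\item[(b)] Let $Q$ be any clustering, and let $\beta$ be its number of bad lines outside $Z$. Then there is $a\in G$ such that $Q$ agrees with $a$ at all but $2100\beta/\alpha$ of the incidences in $W\times K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each point $p$, apply Lemma \ref{lem:prune} to $\Gamma_p$ and the lines of $Z$ through $p$, obtaining a set $K_p$. Let $K$ consist of the lines $x$ that belong to $K_p$ for all three $p\in x$. At most $24|Z|/\alpha\le N/100$ lines are outside $K$. Let $W$ be the set of points on at least $3D/4$ lines of $K$. The number of other points is at most $(3N/100)/(D/4)\le m/25$. This gives (a).

For (b), fix $Q$. For each point $p$, split the good lines of $K_p$ into two classes by the value of their patterns at $p$. Let $f(p)$ be the value of the larger class, breaking ties arbitrarily, and let $S_p$ be the other class. Set $f(0)=0$. By Lemma \ref{lem:local}(a), every line in $\partial S_p\cap K_p$ is bad, where the boundary is taken in $\Gamma_p$. Since $|S_p|\le D/2$, the size of $S_p$ is at most $2/\alpha$ times the number of bad lines in $K_p$.

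Call a line of $K$ \emph{faulty} if it is bad or if its pattern differs from $f$. The number $\Phi$ of faulty lines satisfies
\[
\Phi\le\beta+\sum_p|S_p|\le\beta+6\beta/\alpha\le7\beta/\alpha .
\]
It suffices to find $a$ with at most $300\Phi$ disagreements. If $\Phi>N/100$, any $a$ will do, because there are only $3N$ incidences.

Suppose $\Phi\le N/100$. The values of $f$ sum to zero on each nonfaulty line of $K$, and hence on all but $N/50$ lines. Each line accounts for six ordered pairs in the linearity test, and $6N\le m^2$. The remaining pairs pass the test because $f(0)=0$. By Theorem \ref{thm:BLR}, there is $a$ for which the set $E=\{p:f(p)\ne a\cdot p\}$ has size at most $m/50\le D/4$.

Let $p\in E\cap W$. At most $D/4$ lines through $p$ contain a second point of $E$. So at least $D/2$ lines of $K$ meet $E$ exactly in $p$. The values of $f$ sum to 1 on each of these lines, so they are faulty. Different points $p$ give different lines, and therefore $|E\cap W|\le2\Phi/D$. Finally, $Q$ can disagree with $a$ at an incidence $(p,x)\in W\times K$ only if $x$ is faulty or $p\in E$. There are at most $3\Phi+D|E\cap W|\le5\Phi$ such incidences.
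\end{proof}

\subsection{Lower Bound Results}

Put $\gamma=\alpha/(10^7b^4)$, which is an absolute constant, and $\tau=\gamma/\sqrt m$. The preceding lemmas combine to give the main property of $\cP$.

\begin{lemma}\label{lem:main}
For every ensemble $\cQ$ of size at most $m/8$, there is a matching $F$ in $H$ with $|F|\ge\gamma n$ such that the errors $s_\cQ(e)-s_\cP(e)$, for $e\in F$, all have the same sign and absolute value greater than $\tau$.
\end{lemma}

\begin{proof}
Call an edge $e$ of $H$ \emph{inaccurate} if $|s_\cQ(e)-s_\cP(e)|>\tau$. Suppose for a contradiction that at most $\alpha N/(2400b)$ edges are inaccurate. Let $Z$ be the set of lines whose windows contain an inaccurate edge. Then $|Z|\le\alpha N/2400$, so Lemma \ref{lem:decode} provides sets $K$ and $W$ and a vector $a_j$ for each $Q_j$. Let $\beta_j$ be the number of bad lines of $Q_j$ outside $Z$. Lemma \ref{lem:local}(b) gives
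\[
\sum_j\lambda_j\beta_j\le b^3\tau N .
\]
Define a probability vector $y$ by $y_a=\sum_{j:a_j=a}\lambda_j$. It has at most $m/8$ nonzero entries.

Consider an incidence $(p,x)\in W\times K$. By \eqref{eq:expand}, $\Gamma_p$ has an edge $\eta$ at $x$. Let $e=\{h_x,\port(x,\eta,0)\}$. A clustering in which $x$ is good joins $e$ exactly when the pattern of $x$ has value 0 at $p$. Hence $s_\cP(e)=(1+\hat\nu(p))/2$. Likewise, $Q_j(e)=(1+(-1)^{a_j\cdot p})/2$ whenever $Q_j$ agrees with $a_j$ at $(p,x)$. Since $x\notin Z$, the error on $e$ is at most $\tau$, and so
\[
\tfrac12|\hat\nu(p)-\hat y(p)|\le\tau+\sum\{\lambda_j: Q_j\text{ does not agree with }a_j\text{ at }(p,x)\}.
\]
Summing over the at most $3N$ incidences in $W\times K$ and using Lemma \ref{lem:decode}, we get
\[
\frac{3D}8\sum_{p\in W}|\hat\nu(p)-\hat y(p)|\le3N\tau+\frac{2100}\alpha b^3\tau N .
\]
As $N\le mD/3$, it follows that
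\begin{equation}\label{eq:small}
\sum_{p\in W}|\hat\nu(p)-\hat y(p)|\le\frac{2000\,b^3\tau m}{\alpha}\le\frac{\sqrt m}{5000}.
\end{equation}

On the other hand, Lemma \ref{lem:nu} gives more than $m/4$ vectors $p$ with $|\hat\nu(p)-\hat y(p)|>1/(512\sqrt m)$. None of them is 0, because $\hat\nu(0)=\hat y(0)=1$. At least $m/4-m/25>m/5$ of them therefore lie in $W$. The sum in \eqref{eq:small} is then at least $\sqrt m/2560$, a contradiction.

So more than $\alpha N/(2400b)\ge\alpha n/(2400b^2)$ edges are inaccurate. At least half of them have errors of the same sign. Since $H$ has maximum degree at most $b^2$, a maximal matching among these edges has size at least $\alpha n/(9600b^4)\ge\gamma n$.
\end{proof}

A second batch of inputs turns these errors into wrong decisions. This batch does not depend on the replacement.

\begin{theorem}\label{thm:pivot}
There is an absolute constant $c>0$ such that the following holds for every $R\ge1$. There are an instance $\cP$ of $k=O(R)$ clusterings of $O(R^2)$ nodes, and a random list $\cB$ of $2k$ further clusterings, all with clusters of size $O(1)$, such that:
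\begin{enumerate}
\item[(a)] Every Pivot clustering of $\cP+\cB$ is optimal. For every ensemble $\cQ$, every Pivot clustering of $\cQ+\cB$ is optimal for $\cQ+\cB$.
\item[(b)] Let $\cQ$ be any ensemble of size at most $R$. With probability at least $0.99$ over $\cB$, every clustering $X$ that is optimal for $\cQ+\cB$ satisfies
\[
\Cost_{\cP+\cB}(X)\ge\Bigl(1+\frac c{\sqrt R}\Bigr)\OPT,
\]
where $\OPT>0$ is the optimum of $\cP+\cB$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m$ be the least power of two that is at least $8R$ and exceeds a sufficiently large constant. Let $\cP$ be the instance constructed above, and put $t=\lfloor k\tau\rfloor$. Since $k\tau=512\gamma\sqrt m$ and $m$ is large, we have $k\tau/2\le t\le k/2$.

Let every node independently pick a uniformly random neighbor in $H$, and let $M$ be the matching of pairs that pick each other. Give every edge $e$ of $H$ an independent uniform sign $\xi_e\in\{-1,1\}$. Each clustering of $\cB$ is a subset of $M$. A pair $e\in M$ is joined in the first
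\[
3k/2-k\,s_\cP(e)+\xi_et
\]
clusterings of $\cB$ and separated in the rest. This number is an integer between 0 and $2k$.

A pair outside $M$ has similarity at most $1/3$ in both $\cP+\cB$ and $\cQ+\cB$. In each of them the pairs of similarity at least $1/2$ therefore form a matching, and (a) follows from Section \ref{sec:pivot}.

For $e\in M$ we have
\[
s_{\cP+\cB}(e)=\frac12+\frac{\xi_et}{3k},\qquad
s_{\cQ+\cB}(e)=\frac12+\frac{\xi_et+k\,(s_\cQ(e)-s_\cP(e))}{3k}.
\]
Let $F$ be the matching that Lemma \ref{lem:main} gives for $\cQ$. Call $e\in F$ \emph{flipped} if $e\in M$ and the sign of $s_\cQ(e)-s_\cP(e)$ is $-\xi_e$. Since $t\le k\tau$, the two similarities of a flipped pair lie strictly on opposite sides of $1/2$. By Section \ref{sec:pivot}, each flipped pair contributes $2t/(3k)\ge\tau/3$ to $\Cost_{\cP+\cB}(X)-\OPT$, and no pair contributes a negative amount.

Each pair of $F$ is flipped with probability at least $1/(2b^4)$. These events are independent because $F$ is a matching. By the Chernoff bound, at least $\gamma n/(4b^4)$ pairs are flipped with probability $1-e^{-\Omega(n)}\ge0.99$.

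The inputs are not all equal, so $\OPT>0$. All their clusters have at most $b$ nodes, so $\OPT\le\Cost_{\cP+\cB}(\mathbf 0)\le bn/2$. The ratio is therefore at least $1+\gamma^2/(6b^5\sqrt m)$, and $m=O(R)$.
\end{proof}

Part (b) holds for each fixed $\cQ$, so it also holds when $\cQ$ is produced from $\cP$ by any randomized procedure. Local search on $\cQ+\cB$ cannot repair the loss, since Pivot's output is already optimal there. By Lemma \ref{lem:upper}(a), uniform sampling meets the bound in expectation, up to the value of $c$.

The same instance settles the size of coresets.

\begin{theorem}\label{thm:coreset}
For every sufficiently small $\eps>0$, there is an instance with $O(1/\eps^2)$ input clusterings on $O(1/\eps^4)$ nodes for which every $\eps$-coreset, made of arbitrary clusterings with nonnegative weights, has size $\Omega(1/\eps^2)$. The worst-case size of such coresets over all instances is therefore $\Theta(1/\eps^2)$.
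\end{theorem}

\begin{proof}
Suppose $\cP$ has an $\eps$-coreset of size at most $m/8$, where $\eps\le1/2$. Adding the coreset conditions for $X=\mathbf 0$ and $X=\mathbf 1$, and using \eqref{eq:trivial}, shows that its total weight is within $\eps$ of 1. Dividing by this weight gives an ensemble $\cQ$ that is a $4\eps$-coreset.

View the matching $F$ from Lemma \ref{lem:main} as a clustering. By \eqref{eq:cost},
\begin{align*}
2\tau\gamma n&\le\bigl|(\Cost_\cQ(F)-\Cost_\cQ(\mathbf 0))-(\Cost_\cP(F)-\Cost_\cP(\mathbf 0))\bigr|\\
&\le4\eps\bigl(\Cost_\cP(F)+\Cost_\cP(\mathbf 0)\bigr)\le8\eps bn .
\end{align*}
Thus $\eps\ge\gamma^2/(4b\sqrt m)$. Given a small $\eps$, take the largest power of two $m$ for which this inequality fails. Then $m=\Theta(1/\eps^2)$, and every $\eps$-coreset has size greater than $m/8$. Lemma \ref{lem:upper}(b) gives the matching upper bound.
\end{proof}

\section{Negative Weights}\label{sec:signed}

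Lemma \ref{lem:local}(b) relies on the fact that the penalties $\phi(Q_j)$ cannot cancel. Once they can, the lower bound fails. The proof below starts with Maurey's sampling argument \cite{Pisier} and then applies greedy corrections in the manner of Frieze and Kannan \cite{FK}. It shows existence only, and we make no claim about running time.

\begin{theorem}\label{thm:signed}
For every $\eps>0$, every instance has a signed $\eps$-coreset of size at most $6/\eps+5$.
\end{theorem}

\begin{proof}
Let $s$ be the similarity vector and $X^*$ an optimal clustering. We may assume $\OPT>0$. Put $r=\lceil4/\eps\rceil$. By \eqref{eq:facts}, the average $y$ of $r$ random inputs has $\EE\|s-y\|^2\le\OPT/r$. Fix an outcome with $\|s-y\|^2\le\OPT/r$.

While some clustering $X$ satisfies $|\langle X-X^*,s-y\rangle|>2\,\Cost(X)/r$, add $\pm(X-X^*)/r$ to $y$, using the sign of this inner product. By \eqref{eq:facts}, each step lowers $\|s-y\|^2$ by at least
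\[
\frac{4\,\Cost(X)-\Dis(X,X^*)}{r^2}\ge\frac{2\,\OPT}{r^2}.
\]
So there are at most $r/2$ steps. The final $y$ is a combination $\sum_j\lambda_jQ_j$ of at most $3r/2+1$ clusterings, with real weights that sum to 1. Identity \eqref{eq:cost} holds for such weights as well, and gives
\[
\sum_j\lambda_j\Dis(X,Q_j)-\Cost(X)=\kappa+2\langle X-X^*,s-y\rangle,
\]
where $\kappa$ does not depend on $X$. The last term has absolute value at most $4\,\Cost(X)/r\le\eps\,\Cost(X)$. By \eqref{eq:trivial}, adding $\mathbf 0$ and $\mathbf 1$ with weight $-\kappa/\binom n2$ each removes $\kappa$. The total size is at most $3r/2+3\le6/\eps+5$.
\end{proof}

The similarities of a signed coreset need not lie in $[0,1]$ or obey the triangle inequality. The guarantees of \cite{ACN} for Pivot therefore do not carry over to it.

\section{Conclusion}

We showed that the $1/\sqrt R$ rate of sampling cannot be improved in the worst case by choosing, reweighting, or inventing the $R$ clusterings. This holds whenever the weights are nonnegative and the replacement must either preserve all costs or be pooled with unseen inputs and passed to Pivot or an exact solver. With negative weights, costs can be preserved at the rate $1/R$.

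Our instances have $\Theta(1/\eps^4)$ nodes and many small clusters. It remains open how small the ground set can be made, and whether the full $\Omega(1/\eps^2)$ bound holds when each input has only two clusters.

\end{document}
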